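# On the Price of Fixed Confidence in Multi-task Bandits with a Shared Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider best-arm identification in a bandit with $X$ tasks, where an arm pairs one of $G$ representations with one of $H$ predictors, and one representation is optimal in every task. Russo and Proutiere gave an instance-specific sample complexity bound for this model, and an algorithm that comes within a constant factor of it as the risk vanishes. We determine how close any algorithm can come when the risk is fixed. The worst-case ratio is $\Phi=X+\min\{G,XD\}$, up to factors polylogarithmic in $\Phi$ and doubly logarithmic in the bound, where $D=D(X,H)$ is a weighted antichain number. For a fixed number of tasks, $\Phi$ has order $\min\{G,(\log H)^{X-1}\}$, so each further task multiplies the price by $\log H$ until it reaches $G$. With logarithmically many tasks, $\Phi$ already has order $X+\min\{G,XH\}$, and the lower bound then holds even for a learner who knows the instance up to relabelling. Our upper bound is attained by an algorithm with no knowledge of the instance.

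## 1 Introduction

When tasks share their best representation, each wrong representation can be rejected in the task where this is cheapest. Russo and Proutiere [14] call this information refactoring. They quantify it by a convex program with value $K^\star(\mu,\delta)$, and their algorithm OSRL-SC approaches twice this value, or less, as the risk $\delta$ tends to zero. Their analysis thus leaves only a constant factor open in the limit. It does not say whether $K^\star$ can be approached at a risk such as $0.1$.

In this paper we show that it cannot, and we determine the worst-case loss for all $X$, $G$ and $H$. The program measures the cost of checking a known answer. Every check compares a wrong representation with a good arm of the optimal one, and that arm must first be found. With one task, finding and checking cost nearly the same. With several tasks, many representations may each be cheap to examine in some tasks and expensive in others, in mutually incomparable ways. The optimal representation then refutes all the others cheaply, but the learner must search them all to find it.

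We prove a lower bound in terms of the largest number of such incomparable patterns (Theorem 1). We then give an algorithm, Frontier, whose guarantee shows that the lower bound is tight up to the logarithmic factors stated above (Theorem 2).

**Related work.** The model and the program are from [14], which builds on [7, 10]. We are not aware of a published fixed-risk analysis of this model. Asymptotic bounds are known to be optimistic at moderate confidence in other problems [16]. For one task with Gaussian rewards, the loss is described by the gap entropy of Chen and Li [4], as recently proved in [1, 18]. Chen et al. [3] construct sampling problems whose loss is linear in the number of arms, and give a general upper bound with an overhead cubic in that number.

Closest to our question, Karnin [8] separates exploration from verification in structured bandits, and Saad, Thuot and Verzelen [15] establish the cost of locating informative comparisons in dueling bandits. The additive term $X$ in $\Phi$ is a cost of that kind, and we do not claim it as a new phenomenon. Our contribution is the term $\min\{G,XD\}$, which arises from the interaction of tasks and predictors, together with the matching algorithm.

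We borrow several tools. The lower bound averages over a hidden arm as in [2] and uses Sperner's antichain [17]. Our subroutines adapt exponential-gap elimination [9] and call median elimination [6]. Lemma 4 relates a packing number to a quadratic form, in the spirit of [13] and of maximum diversity [12].

## 2 Model and assumptions

**Model.** There are $X\ge1$ tasks, $G\ge2$ representations and $H\ge2$ predictors. In each round the learner picks a triple $(x,g,h)$, which we call an arm, and observes an independent Bernoulli reward of mean $\mu(x,g,h)$. The $H$ arms with a given pair $(x,g)$ form a *block*. The class $\mathcal M$ contains the instances in which every task $x$ has a unique best arm $(x,g^\star,h_x^\star)$, with the same $g^\star$ for all tasks. We write $\mu_x^\star$ for its mean and $\Delta(x,g,h)=\mu^\star_x-\mu(x,g,h)$.

**Sample complexity.** A policy stops at a time $\tau$ and outputs $(\hat g,\hat h_1,\dots,\hat h_X)$. It is *$\delta$-PAC* if, for every $\mu\in\mathcal M$, it stops almost surely, $\mathbb P_\mu(\hat g\ne g^\star)\le\delta$, and $\mathbb P_\mu(\hat g=g^\star,\hat h_x\ne h_x^\star)\le\delta$ for all $x$. This is the definition of [14] with equal risks. Logarithms are natural unless a base is shown, and $c,C>0$ denote absolute constants that may change from line to line.

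For $g\neq g^\star$ and each task $x$, define

$$C_g=\min_x\sum_h\Delta(x,g,h)^{-2},\qquad B_x=\sum_{h\ne h_x^\star}\Delta(x,g^\star,h)^{-2},\qquad T(\mu)=\sum_{g\ne g^\star}C_g+\sum_xB_x .$$

Let $x_g$ be a task attaining the minimum in $C_g$. Let $K^\star$ be the value of the program of [14], and $K_G^\star+K_H^\star$ the asymptotic guarantee of OSRL-SC. Both are recalled in Appendix A.2, which shows that they are equivalent to $T(\mu)$. All proofs are in the appendices.

**Proposition 1.** *If $\mu\in\mathcal M$ has all its means in $[1/4,3/4]$ and $\delta<1/2$, then*

$$\tfrac3{16}\,T(\mu)\,\mathrm{kl}(\delta,1-\delta)\le K^\star\le K_G^\star+K_H^\star\le2\,T(\mu)\,\mathrm{kl}(\delta,1-\delta).$$

We therefore define the *price of fixed confidence* as

$$R(K)=\inf_{0.1\text{-PAC policies}}\ \ \sup_{\mu\in\mathcal M:\ T(\mu)\le K}\ \frac{\mathbb E_\mu[\tau]}{K}.$$

## 3 Sample complexity lower bound and the Frontier algorithm

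### 3.1 Sample complexity lower bound

We start with an example on two tasks. For $i=0,\dots,m$, let representation $i$ have $2^i$ competitive predictors in task 1 and $2^{m-i}$ in task 2. Let $j$ be optimal, with gaps such that finding its best predictor costs $W$ in each task. A representation $i<j$ can be rejected in task 1 at cost $2^{i-j}W$, and a representation $i>j$ in task 2 at cost $2^{j-i}W$. Hence $T(\mu)=O(W)$. Yet a learner who does not know $j$ must spend about $W$ on each representation to find it, and $m$ can be as large as $\log_2H$.

The following definition captures the property used here.

**Definition.** A list $n^1,\dots,n^m\in\{1,\dots,H\}^X$, with repetitions allowed, is *separated* if

$$\sum_{i\ne j}\ \min_x\frac{n^i_x}{n^j_x}\le1\qquad\text{for every }j .$$

Let $D=D(X,H)$ be the largest length of a separated list, and let

$$\Phi=X+\min\{G,XD\}.$$

**Theorem 1.** *Let $K\ge100H(G+X)$. For every $0.1$-PAC policy there is $\mu\in\mathcal M$, with means in $[1/4,3/4]$ and $T(\mu)\le K$, such that*

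$$\mathbb E_\mu[\tau]\ge c\,K\,\frac{\Phi}{\min\{X,\log\Phi\}}.$$

The condition on $K$ is mild, since every instance has $T(\mu)\ge H(G+X)/2$. The theorem also applies at all risks $\delta\le0.1$. By Proposition 1, a guarantee $\mathbb E_\mu[\tau]\le C_0(K_G^\star+K_H^\star)$ can therefore hold for all instances only if $\log(1/\delta)\ge c\,\Phi/(C_0\log\Phi)$.

The next proposition estimates $D$.

**Proposition 2.** *We have $D\ge2$, $D(1,H)=2$, and*

$$\min\Big\{H+1,\binom X{\lfloor X/2\rfloor}\Big\}\le D\le H+1 .$$

*For $X\ge2$, with $y=1+(\log_2H)/X$,*

$$(y/8)^{X-1}\le D\le(8y)^{X-1}.$$

In two regimes the lower bound survives even if the learner is told the instance. A *relabelling* permutes the tasks, the representations, and the predictors within each block.

**Corollary 1.** *In each case below there is $\mu\in\mathcal M$ with the following property. Any policy that finds $g^\star$ with probability at least $0.9$ on every relabelling of $\mu$ needs, on one of them, an expected number of samples at least*

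1. *$c\,T(\mu)\,\Phi/\log\Phi$, if $X\ge2\lceil\log_2\min\{G,H\}\rceil$;*
2. *$c\,T(\mu)\,X!$, if $X\ge 2$, $G\ge X\cdot X!$ and $H\ge8^{X(X-1)}$.*

### 3.2 Algorithm

Frontier runs Attempt$(2^i,\delta/(4i^2))$ for $i=1,2,\dots$ until one attempt produces an output. The first argument of an attempt is a guess for $T(\mu)$, and the second is a risk.

To reject $g$, an attempt needs an upper bound on a block of $g$, and a good arm of $g^\star$ measured to a similar accuracy. Work on $g$ is therefore wasted once $g$ is known much more accurately than $g^\star$. Since $g^\star$ is unknown, we divide the work so that a guaranteed fraction is useful, whichever survivor is optimal.

**Subroutines.** These depend on a risk $\gamma$ fixed below. Let $\epsilon_r=2^{-r}$ and $M_r=\lceil32\cdot4^r\log(2/\gamma)\rceil$. Every call uses fresh samples.

- **Select$(S,r)$** runs median elimination on the set of arms $S$, with accuracy $\epsilon_r/8$ and risk $\gamma$. It pulls the chosen arm $a$ another $M_r$ times, and returns $a$ and the empirical mean $\hat m$ of these pulls.
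- **Step $r$** in a block starts from a set $S_r$, where $S_1$ is the whole block. It obtains $(a_r,\hat m_r)$ from Select$(S_r,r)$ and then pulls each arm of $S_r$ another $M_r$ times. The set $S_{r+1}$ consists of $a_r$ and the arms whose new empirical mean is at least $\hat m_r-\epsilon_r/4$. The *work* of the step is $4^r|S_r|$.
- **Probe$(x,g,t)$** performs steps $1,2,\dots$ in block $(x,g)$ as long as their total work stays at most $t$. The number $\ell$ of steps performed is its *level*. If $\ell\geq1$, it returns the *witness* $a_\ell$ and $\mathrm{UB}=\hat m_\ell+\epsilon_\ell/4$. If $\ell=0$, it returns $\mathrm{UB}=1$.
- **Raise$(x,S,r)$**, for a set $S$ of arms of task $x$, calls Select$(S,r)$ and sets $\mathrm{LB}(x)\leftarrow\max\{\mathrm{LB}(x),\hat m-\epsilon_r/8\}$.
- **Solve$(g)$** performs steps in each block $(x,g)$ in turn until one arm is left, and returns these $X$ arms. It aborts rather than let its total work exceed $40K$.

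**Attempt$(K,\alpha)$.** Set

$$J=\log_2K+9,\qquad V=2720\,D\log(170D)\min\{X,\log(6H)\}.$$

Let $Q=G$ if $G\le XD$, and $Q=\lceil1000V\log_2(16V)\rceil+3$ otherwise. Let $\gamma=\alpha/(40XQJ^2)$.

Each representation has a budget $t_g$, levels $\ell(x,g)$ and bounds $\mathrm{UB}(x,g)$, initially $1$, $0$ and $1$. Initially $\mathrm{LB}(x)=0$. To *probe $g$ with budget $t$* is to set $t_g=t$, call Probe$(x,g,t)$ for every $x$, and overwrite the levels and bounds of $g$. A representation is eliminated as soon as $\mathrm{UB}(x,g)<\mathrm{LB}(x)$ for some $x$.

*Phase 1 when $G\le XD$.* Call Solve$(g)$ for every $g$. Then run rounds $t=4,8,\dots,256K$ while at least two representations survive. In round $t$, probe each survivor $g$ with budget $t$. If Solve$(g)$ returned arms $a_{x,g}$, also call Raise$(x,\{a_{x,g}\},\lfloor\log_4t\rfloor)$ for every $x$. The attempt fails rather than let the budgets issued sum to more than $1440K$.

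*Phase 1 when $G>XD$.* Run a virtual clock from $0$ to $QK$. A survivor is *active* if $t_g<256K$. Define

$$k(g,g')=\min\Big\{1,\ \min_x4^{\ell(x,g')-\ell(x,g)}\Big\}.$$

1. Let $p$ be a distribution on the active representations that maximizes $\min_{g'\text{ active}}\sum_gp_g\,k(g,g')$. Recompute it whenever the state changes.
2. Each active $g$ earns credit at rate $p_g$. When its credit reaches $2t_g$, reset the credit to zero and probe $g$ with budget $2t_g$.
3. At each multiple of $K/J$, perform a *refresh*. For every task $x$ and level $r\ge1$, let $S$ be the set of witnesses returned in task $x$ at level $r$ since the last refresh. If $S\neq\emptyset$, call Raise$(x,S,r)$.

*Phase 2.* If exactly one representation $\hat g$ survives, call Solve$(\hat g)$ and output its result. If it aborts, or if the survivor is not unique, the attempt fails.

Witnesses are re-examined in batches to avoid a union bound over all arms. Such a bound would cost a factor $\log(GH)$, which is as large as the effect of one more task.

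### 3.3 PAC and sample complexity analysis

**Theorem 2.** *For every $\delta\in(0,1)$, Frontier is $\delta$-PAC, and for every $\mu\in\mathcal M$,*

$$\mathbb E_\mu[\tau]\le C\,T(\mu)\;\Phi\log^3\Phi\;\log\frac{\Phi\log T(\mu)}{\delta}.$$

Theorems 1 and 2 together determine the price.

**Corollary 2.** *For all $X\geq 1$, $G,H\ge2$ and $K\ge100H(G+X)$,*

$$\frac{c\,\Phi}{\min\{X,\log\Phi\}}\le R(K)\le C\,\Phi\log^3\Phi\,\log(\Phi\log K).$$

## 4 Examples

**Few tasks.** Fix $X$. By Proposition 2 and $H\le K$, there are constants depending only on $X$ such that

$$c_X\min\{G,(\log H)^{X-1}\}\le R(K)\le C_X\min\{G,(\log H)^{X-1}\}\,(\log\log K)^4 .$$

For large $G$, the exponent of $\log H$ is thus exactly $X-1$. In particular, the example of Section 3.1 is essentially the worst case for two tasks.

**Many tasks.** If $X\ge2\lceil\log_2\min\{G,H\}\rceil$, then $D\ge\min\{G,H\}$, and $\Phi$ has order $X+\min\{G,XH\}$. Take $G=H=n$ and $X=2\lceil\log_2n\rceil$. By Corollary 1, the program then underestimates the cost of one fixed instance, averaged over its relabellings, by a factor of order at least $n/\log n$. (Applying a uniformly random relabelling first turns the worst case into the average.) With one task, the loss is at most doubly logarithmic.

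## 5 Conclusion

We have determined how far the guarantee of [14] can be carried to a fixed risk. The unavoidable loss is $X+\min\{G,XD(X,H)\}$, up to the logarithmic factors in Corollary 2, which we have not closed. When the number of tasks is unbounded but below order $\log H$, our explicit estimates of $D$ differ by a factor exponential in $X$, although both theorems involve the same $D$. Frontier is designed for a fixed risk, and we make no claim that it is optimal as $\delta\to0$. A characterization for each individual instance remains open.

## Appendix A. Lower bound

We use the standard inequalities

$$2(a-b)^2\le\mathrm{kl}(a,b)\le\tfrac{16}3(a-b)^2,\tag{1}$$

the second of which holds for $b\in[1/4,3/4]$.

### A.1 Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *Let $n^1,\dots,n^m\in\{1,\dots,H\}^s$ be separated, with $s\le X$. Let $\rho$ be an integer with $2\le m\rho\le G$, and let $W\ge16H$. Put $X'=0$ if all entries of the list equal $1$, and $X'=X$ otherwise. There is a finite family of instances in $\mathcal M$, with means in $[1/4,3/4]$ and*

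$$T(\mu)\le(2\rho+X')W+16H(G+X),$$

*such that any policy that finds $g^\star$ with probability at least $0.9$ on the whole family satisfies*

$$\max_\mu\mathbb E_\mu[\tau]\ge m\rho\lfloor X/s\rfloor W/5000.$$

*If the list is an orbit of a group of coordinate permutations, these instances are relabellings of one another.*

*Proof.* **Construction.** Form $Y=\lfloor X/s\rfloor$ disjoint groups of $s$ tasks, and identify each group with the $s$ coordinates. Choose a set $\mathcal G'$ of $m\rho$ representations, and assign each vector of the list to $\rho$ of them. For $g\in\mathcal G'$, let $n(x,g)$ be coordinate $x$ of its vector, or $1$ if $x$ belongs to no group. Put $\xi(x,g)=\sqrt{n(x,g)/W}\le1/4$.

Define a reference model $\nu$ as follows. For $g\in\mathcal G'$,

$$\nu(x,g,1)=\tfrac12,\qquad\nu(x,g,h)=\tfrac12-\xi(x,g)\quad\text{for }2\le h\le n(x,g).$$

All other means equal $1/4$.

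A parameter $\theta$ consists of a representation $g\in\mathcal G'$, a group $\mathcal Y$, and a predictor $h_x$ for each $x\in\mathcal Y$. We require $h_x\in\{2,\dots,n(x,g)\}$ if $n(x,g)\ge2$, and $h_x=1$ otherwise. With $\zeta=(m\rho YW)^{-1/2}$, the instance $\mu_\theta$ agrees with $\nu$ except that

$$\mu_\theta(x,g,h_x)=\tfrac12+\xi(x,g)\ \ (x\in\mathcal Y),\qquad\mu_\theta(x,g,1)=\tfrac12+\zeta\ \ (x\notin\mathcal Y).$$

Then $\mu_\theta\in\mathcal M$, with $g^\star=g$.

Suppose the list is an orbit. To pass from one parameter to another, apply a suitable coordinate permutation in every group, together with the corresponding permutation of $\mathcal G'$. Then exchange two groups and permute predictors within blocks. This proves the last claim.

**The value of $T$.** Arms of mean $1/4$ have gap at least $1/4$. In block $(x,g)$, the other suboptimal arms have gap at least $\xi(x,g)$, so

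$$B_x\le\frac{n(x,g)-1}{\xi(x,g)^2}+16H\quad\text{and}\quad\sum_xB_x\le X'W+16HX.$$

For $g'\notin\mathcal G'$ we have $C_{g'}\le16H$. For $g'\in\mathcal G'\setminus\{g\}$,

$$C_{g'}\le W\min_{x\in\mathcal Y}\frac{n(x,g')}{n(x,g)}+16H .$$

The minima sum to $\rho-1$ over the other copies of the vector of $g$. By separation, they sum to at most $\rho$ over the remaining representations. This gives the bound on $T$.

**Change of measure.** We may assume that $\max_\theta\mathbb E_\theta[\tau]$ is finite. Let $N=\lfloor4\max_\theta\mathbb E_\theta[\tau]\rfloor$, and run the policy for at most $N$ rounds. Write $P_\theta$ and $P_\nu$ for the laws of the resulting history, and let $E_g=\{\tau\le N,\hat g=g\}$. Draw $g$, $\mathcal Y$ and the $h_x$ uniformly.

Markov's inequality gives $P_\theta(E_g)\ge0.65$. The events $E_g$ are disjoint, so the average of $P_\nu(E_g)$ is at most $1/2$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{KL}(P_\nu,P_\theta)$ is at least $2(0.15)^2=0.045$.

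Let $N(a)$ be the expected number of pulls of arm $a$ under $\nu$. The divergence decomposition [11, Chapter 15] states that $\mathrm{KL}(P_\nu,P_\theta)=\sum_aN(a)\,\mathrm{kl}(\nu(a),\mu_\theta(a))$. By (1),

$$\mathrm{KL}(P_\nu,P_\theta)\le\frac{16}3\Big(\sum_{x\in\mathcal Y}\frac{4n(x,g)}W\,N(x,g,h_x)+N\zeta^2\Big).$$

Each $h_x$ is uniform on at least $n(x,g)/2$ values, and $(g,\mathcal Y)$ is uniform on $m\rho Y$ values. The average of the right side is therefore at most

$$\frac{16}3\cdot\frac{8N+N}{m\rho YW}=\frac{48N}{m\rho YW}.$$

Hence $\max_\theta\mathbb E_\theta[\tau]\ge N/4\ge m\rho YW/5000$. ∎

*Proof of Theorem 1.* We apply Lemma 1 twice. Note that $16H(G+X)\le K/2$.

First take $s=m=1$, $n^1=(1)$, $\rho=2$ and $W=K/8$. Then $T\le K$, and the lower bound is $cKX$.

Next take

$$m=\min\{G,D\},\quad s=\min\{X,2\lceil\log_2m\rceil\},\quad\rho=\min\{\lfloor G/m\rfloor,X\},\quad W=\frac K{6X}.$$

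A separated list of length $m$ exists in dimension $s$. If $s=X$, take a sublist of a longest one. Otherwise use Proposition 2, since $m\le H+1$ and $\binom s{s/2}\ge2^{s/2}\ge m$.

Again $T\le K$. Since $m\rho\ge\frac12\min\{G,XD\}$ and $\lfloor X/s\rfloor\ge X/(2s)$, the lower bound is $cK\min\{G,XD\}/s$. Finally, $s\le C\min\{X,\log\Phi\}$. The larger of the two bounds proves the theorem. ∎

*Proof of Corollary 1.* We use orbits in the preceding proof, with $K=100H(G+X)$. The first application of Lemma 1 already uses an orbit.

For item 1, let $s\le X$ be the largest integer with $m=\binom s{\lfloor s/2\rfloor}\le\min\{G,H\}$. Consecutive central binomial coefficients differ by a factor of at most $2$, so $m\ge\frac12\min\{G,H\}$. Also $m\ge2$ and $s\le C\log\Phi$. Take all vectors in $\{1,H\}^s$ with exactly $\lfloor s/2\rfloor$ entries equal to $H$, and define $\rho$ and $W$ as in the second application. Then $m\rho\ge\frac12\min\{G,XH\}$. We conclude using $\Phi\le X+\frac32\min\{G,XH\}$.

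For item 2, take the vectors $(8^{Xu_x})_x$, where $u$ runs over the permutations of $(0,\dots,X-1)$. Use $s=\rho=X$, $m=X!$ and $W=K/(6X)$.

Both lists are shown to be separated in the proof of Proposition 2. ∎

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\kappa=\mathrm{kl}(\delta,1-\delta)$. The program of [14, Theorem 1 and Lemma 1] minimizes $\sum_a\eta(a)$ over $\eta\ge0$ under two sets of constraints. First, for all $x$ and $h\ne h_x^\star$,

$$\inf_d\Big[\eta(x,g^\star,h_x^\star)\,\mathrm{kl}(\mu_x^\star,d)+\eta(x,g^\star,h)\,\mathrm{kl}(\mu(x,g^\star,h),d)\Big]\ge\kappa.\tag{2}$$

Second, for all $\bar g\ne g^\star$,

$$\sum_x\min_{\bar h}\inf_\lambda\sum_{g,h}\eta(x,g,h)\,\mathrm{kl}(\mu(x,g,h),\lambda(g,h))\ge\kappa,\tag{3}$$

where $\lambda$ ranges over the arrays that attain their maximum at $(\bar g,\bar h)$. The values $K_H^\star$ and $K_G^\star$ are obtained by keeping only (2) and only (3), respectively. The sum of two such solutions is feasible, so $K^\star\le K_G^\star+K_H^\star$.

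For the upper bound, consider two arms whose means differ by $\Delta$, each with weight at least $\kappa/\Delta^2$. By (1), equalizing or reversing their means costs at least $\kappa$. Hence (2) holds with weight $\kappa\Delta(x,g^\star,h)^{-2}$ on each suboptimal arm of $g^\star$ and $\kappa B_x$ on the best arm of task $x$. Likewise, (3) holds if, for each $g\neq g^\star$, we put weight $\kappa\Delta(x_g,g,h)^{-2}$ on each arm $(x_g,g,h)$ and add $\kappa C_g$ to the best arm of task $x_g$. The total weight is $2\kappa T(\mu)$.

For the lower bound, taking $d=\mu_x^\star$ in (2) gives $\eta(x,g^\star,h)\ge\frac3{16}\kappa\Delta(x,g^\star,h)^{-2}$. In (3), raise only $(\bar g,\bar h)$, to $\mu_x^\star$. With $w_x=\min_h\eta(x,\bar g,h)\Delta(x,\bar g,h)^2$, this gives $\sum_xw_x\ge\frac3{16}\kappa$. Therefore

$$\sum_{x,h}\eta(x,\bar g,h)\ge C_{\bar g}\sum_xw_x\ge\tfrac3{16}\kappa\,C_{\bar g}.$$

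These bounds concern disjoint sets of arms, so they add. ∎

*Proof of Proposition 2.* Two equal vectors form a separated list, so $D\ge2$. Each term in the definition is at least $1/H$, so $D\le H+1$. For distinct vectors in $\{1,H\}^X$ with exactly $\lfloor X/2\rfloor$ entries equal to $H$, each term equals $1/H$. Thus any $H+1$ or fewer of them are separated.

For the upper bound in terms of $y$, map $n$ to $u=(\lfloor(\log_2n_x)/X\rfloor)_x$, whose coordinates take at most $y$ values. Call two vectors equivalent if their images differ by a multiple of $(1,\dots,1)$. Normalizing the least coordinate to zero shows that there are at most $Xy^{X-1}$ classes.

Within a class, let $n^j$ be a member of the list with the least image. Every other member contributes more than $2^{-X}$ to the sum for $j$, so the class has at most $2^X$ members. Hence $D\le X2^Xy^{X-1}$. This is $2$ for $X=1$, and at most $(8y)^{X-1}$ for $X\ge2$.

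For the lower bound, take distinct vectors $u^i$ of nonnegative integers with equal coordinate sums, and let $n^i_x=8^{Xu^i_x}$. For $i\ne j$, the term in the definition is $8^{-Xd}$, where $d=\max_x(u_x^j-u_x^i)\ge1$. Given $j$ and $d$, the vector $d\mathbf 1-u^j+u^i$ is nonnegative with sum $Xd$. The number of such $i$ is therefore at most $\binom{Xd+X-1}{X-1}\le4^{Xd}$. As $\sum_{d\ge1}2^{-Xd}\le1$, the list is separated whenever its entries are at most $H$.

With $f=\lfloor(\log_2H)/(3X)\rfloor$, some coordinate sum is shared by at least $(f+1)^X/(Xf+1)\ge(f+1)^{X-1}/X$ vectors of $\{0,\dots,f\}^X$. We conclude using $f+1\ge y/4$ and $X\le2^{X-1}$. ∎

## Appendix B. Sample complexity of Frontier

### B.1 Preliminaries

We use the following guarantee of median elimination [6]. Given a set $S$, an accuracy $\epsilon$ and a risk $\gamma\le1/2$, it takes at most $C|S|\epsilon^{-2}\log(1/\gamma)$ samples. With probability at least $1-\gamma$, it returns an arm whose mean is within $\epsilon$ of the best in $S$. A step, or a call to Select$(S,r)$, therefore takes at most $\Lambda4^r|S|$ samples, where $\Lambda=C\log(1/\gamma)$.

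An empirical mean of $M_r$ pulls is *accurate* if its error is at most $\epsilon_r/8$. By Hoeffding's inequality, this fails with probability at most $\gamma$. A call to Select *succeeds* if its arm is $\epsilon_r/8$-optimal in $S$ and $\hat m$ is accurate.

Fix a block and one of its best arms $a^*$. Let $v$ be the mean of $a^*$, let $d_a=v-\mu(a)$, and put

$$\chi(\ell)=\sum_a\max\{d_a,\epsilon_\ell\}^{-2}.$$

Step $r$ is *good* if three conditions hold:

- its call to Select succeeds;
- $a^*$, if present, is estimated accurately;
- at most one eighth of the other arms of $S_r$ are estimated inaccurately.

By Markov's inequality, a step is bad with probability at most $2\gamma+\gamma+8\gamma=11\gamma$, conditionally on the past. A probe is good if all its steps are good. We regard the initial state as a good probe with budget $1$.

**Lemma 2.**

1. *Every probe satisfies $4^\ell\le t<6H4^\ell$.*
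2. *A good probe satisfies $v\le\mathrm{UB}\le v+\epsilon_\ell$ and $t<20\chi(\ell)$. Its witness, if any, has mean at least $v-\epsilon_\ell/8$.*
3. *If all steps of Solve$(g^\star)$ are good, it either aborts or returns the optimal arms. It does not abort if $\sum_xB_x\le K$.*

*Proof.* A probe of level $\ell$ satisfies

$$4^\ell\le t<\sum_{r\le\ell+1}4^r|S_r|\le\tfrac{16}3H4^\ell,\tag{4}$$

which gives item 1.

Suppose that $a^*\in S_r$ and step $r$ is good. Then $v-\epsilon_r/4\le\hat m_r\le v+\epsilon_r/8$. So $a^*$ is kept, and every accurately estimated arm with $d_a>\epsilon_r$ is removed. By induction, this proves the claims on $\mathrm{UB}$, on the witness, and on the output of Solve.

Now suppose that steps $1,\dots,\ell$ are good, and put $s_r=|S_r|-1$. For $r\le\ell$,

$$s_{r+1}\le\#\{a\ne a^*:d_a\le\epsilon_r\}+s_r/8.$$

Multiplying by $4^{r+1}$, summing and rearranging gives

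$$\sum_{r\le\ell+1}4^rs_r\le8(H-1)+8\sum_{a\ne a^*}\ \sum_{r\le\ell:\ \epsilon_r\ge d_a}4^r\le19\sum_{a\ne a^*}\max\{d_a,\epsilon_\ell\}^{-2}.\tag{5}$$

Adding $\sum_{r\le\ell+1}4^r\le\frac{16}34^\ell$ and using (4) yields $t<20\chi(\ell)$.

In Solve, a step is attempted only when $|S_r|\ge2$, and then $|S_r|\le2s_r$. By (5), the work in task $x$, including any next step, never exceeds $38B_x$. This proves item 3. ∎

**Lemma 3.** *Let $g\ne g^\star$ be a survivor whose latest probe in task $x_g$ is good, with level $\ell$. Suppose that $\mathrm{LB}(x_g)\ge\mu^\star_{x_g}-\epsilon$. Then*

$$t_g\le180\,C_g\max\{1,\epsilon^2/\epsilon_\ell^2\}.$$

*If $\epsilon\le C_g^{-1/2}/3$, then $t_g\le180\,C_g$.*

*Proof.* Let $\Delta=\mu_{x_g}^\star-v$, where $v$ is the best mean of block $(x_g,g)$. Survival implies $v+\epsilon_\ell\ge\mu^\star_{x_g}-\epsilon$, that is, $\Delta\le\epsilon_\ell+\epsilon$. An arm $a$ of the block has gap

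$$d_a+\Delta\le\max\{d_a,\epsilon_\ell\}(1+\Delta/\epsilon_\ell).$$

Therefore $t_g<20\chi(\ell)\le20C_g(1+\Delta/\epsilon_\ell)^2$, which gives the first claim. For the second, $\Delta\ge C_g^{-1/2}\ge3\epsilon$ implies $\Delta\le\frac32\epsilon_\ell$. ∎

### B.2 The allocation game

The next lemma shows that separated lists are the only obstacle to a good allocation.

**Lemma 4.** *Whenever some representation is active, $\sum_gp_g\,k(g,g')\ge1/V$ for every active $g'$. Moreover, $V\le CD\log^2D$.*

*Proof.* Put $L=\log(6H)$ and $z^g=(\ell(x,g)\log4)_x$. By Lemma 2, the coordinates of each $z^g$ differ by at most $L$. We have $k(g,g')=k(z^g,z^{g'})$, where

$$k(z,z')=\exp\big(-\max_x(z_x-z'_x)_+\big).$$

**Distributions in a cube.** We first show that if $Z,Z'$ are independent and identically distributed in a cube of side $L+1$, then

$$\mathbb E\,k(Z,Z')\ge\frac1{85D}.\tag{6}$$

Translate the cube to $[0,L+1]^X$, and set $n_x=\min\{H,\lfloor e^{Z_x}\rfloor\}$. Then $1\le e^{Z_x}/n_x\le17$. Hence $\mathbb E\,k(Z,Z')\ge\kappa/17$, where $\kappa=\mathbb E\min\{1,\min_xn'_x/n_x\}$.

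Draw $2D+2$ independent copies of $n$. The indices $j$ with

$$\sum_{i\ne j}\min\Big\{1,\min_x\frac{n_x^i}{n_x^j}\Big\}<1$$

form a separated list, so there are at most $D$ of them. Thus more than half of the indices always violate this inequality. Each does so with probability at most $(2D+1)\kappa$, by Markov's inequality. Hence $\kappa\ge1/(4D+2)\ge1/(5D)$, which proves (6).

**Reduction to a cube.** By the minimax theorem, it suffices to find, for each distribution $q$ on the active set, an active $g$ with

$$\sum_{g'}q_{g'}k(g,g')\ge1/V.\tag{7}$$

Suppose a subset has $q$-mass $\omega$, and $\mathbb E\,k(Z,Z')\ge\kappa$ under the conditional law on it. Then some member of the subset makes the left side of (7) at least $\omega\kappa$. We look for such a subset.

Translate all vectors so that the least coordinate of any active vector is $0$, attained by $g_0$. Then $k(z^{g_0},z)=1$ whenever $\min_xz_x\ge L$. If these vectors have mass at least $1/2$, then $g_0$ satisfies (7). Otherwise, the vectors with $\min_xz_x\in[0,L)$ have mass at least $1/2$. Let $\beta=\log(170D)$.

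*Case $L\le4X\beta$.* Split the range of $\min_xz_x$ into $\lceil L\rceil$ intervals of length at most $1$. One of them carries mass at least $1/(2\lceil L\rceil)$, and its vectors lie in a cube of side $L+1$. By (6), we obtain the value $1/(170\lceil L\rceil D)$. This is at least $1/V$, because $\lceil L\rceil\le2L\le8\beta\min\{X,L\}$.

*Case $L>4X\beta$.* Let $a=L/(4X)>\beta$, and split the range into $4X$ intervals of length $a$. One of them carries mass at least $1/(8X)$. After translation, its vectors lie in $[0,L+a]^X$.

Partition $[0,L)$ into $2X$ windows of length $2a$. For each coordinate, choose a window of conditional mass at most $1/(2X)$, and discard the vectors whose coordinate falls in it. The remaining mass is at least $1/(16X)$. Now subtract $a$ from every coordinate lying above its window. The new vectors lie in $[0,L]^X$.

For two remaining vectors, each coordinate difference either is unchanged, or keeps its sign and still has absolute value at least $a$. So the shift increases $k$ by at most $e^{-a}\le1/(170D)$. By (6), the unshifted vectors satisfy $\mathbb E\,k(Z,Z')\ge1/(170D)$. We obtain the value $1/(2720XD)$, which is at least $1/V$ because $X\le L$.

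Finally, Proposition 2 gives $\log_2D\ge\min\{X/3,\log_2H\}$. Hence $\min\{X,L\}\le C\log D$, and the bound on $V$ follows. ∎

### B.3 Analysis of one attempt

**Lemma 5.** *For $\alpha\le1/4$, Attempt$(K,\alpha)$ always takes at most $CK\Phi\log^3\Phi\,\log(\Phi J/\alpha)$ samples. For every $\mu\in\mathcal M$, there is an event of probability at least $1-\alpha$ on which any output is correct. If $T(\mu)\le K$, an output is produced on this event.*

*Proof.* **Number of samples.** If $G\le XD$, the calls to Solve have work at most $40K(G+1)$. The probes and the calls to Raise have work at most $2\cdot1440XK$.

If $G>XD$, every budget is paid for by credit, so the budgets sum to at most $QK$. A witness from a probe with budget $t$ adds $4^\ell\le t$ to the work of one refresh. The total work is thus at most $2XQK+40K$.

In both cases the work is at most $CK\Phi\log^3\Phi$, by Lemma 4. Also $\Lambda\le C\log(\Phi J/\alpha)$, which gives the claimed bound.

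**The good event.** Let $\mathcal E$ be the event on which the following hold.

- (a) All steps in probes of $g^\star$ and in calls to Solve$(g^\star)$ are good.
- (b) Every call to Select made by Raise succeeds.
- (c) If $G\le XD$, all probes are good. If $G>XD$, the budgets of the bad probes of the blocks $(x_g,g)$, $g\ne g^\star$, sum to at most $K$.

There are at most $J$ possible budgets, and each run of steps in a block has length at most $J$. So (a) involves at most $2XJ^2$ steps, and (b) at most $XQJ^2$ calls. The first version of (c) involves at most $XQJ^2$ steps.

For the second version, each probe is bad with conditional probability at most $11J\gamma$. The expected sum of bad budgets is then at most $11J\gamma QK$, and Markov's inequality applies. Altogether,

$$\mathbb P(\mathcal E^c)\le35\gamma XQJ^2\le\alpha.$$

From now on we work on $\mathcal E$.

**Correctness.** At all times, $\mathrm{LB}(x)\le\mu_x^\star\le\mathrm{UB}(x,g^\star)$. So $g^\star$ is never eliminated, and any output is correct by Lemma 2. We also record that a call Raise$(x,S,r)$, where $S$ contains an arm of mean at least $\mu_x^\star-\epsilon_r/8$, ensures

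$$\mathrm{LB}(x)\ge\mu_x^\star-\epsilon_r.\tag{8}$$

Assume now that $T(\mu)\le K$. By Lemma 2, Solve$(g^\star)$ does not abort. It remains to show that Phase 1 eliminates every $g\ne g^\star$.

**The case $G\le XD$.** The first call to Solve$(g^\star)$ returns the optimal arms. After round $t$, (8) therefore holds for all $x$ with $r=\lfloor\log_4t\rfloor$, which is at least every level reached. By Lemma 3, $g\neq g^\star$ survives round $t$ only if $t\le180C_g$.

Consequently, $g$ receives budgets summing to at most $720C_g$, and it is eliminated by round $256K$. The budgets of $g^\star$ sum to at most $720\max_gC_g$. The limit of $1440K$ is thus respected.

**The case $G>XD$.** Call a clock time *stale* if $g^\star$ has been probed since the last refresh. Stale times have total length at most $J\cdot K/J=K$. At all other times, (8) gives

$$\mathrm{LB}(x)\ge\mu_x^\star-\epsilon_{\ell(x,g^\star)}\quad\text{for every }x,$$

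which is trivial at level $0$.

If $g^\star$ is inactive, Lemma 2 gives $256K<20(B_x+4^{\ell(x,g^\star)})$. Then $4^{\ell(x,g^\star)}>9K\ge9C_g$ for all $x$ and all $g\neq g^\star$.

Consider a time that is not stale, and a survivor $g\ne g^\star$ whose latest probe in $x_g$ is good. Lemma 3 yields

$$t_g\,k(g,g^\star)\le180C_g\ \text{ if }g^\star\text{ is active},\qquad t_g\le180C_g\ \text{ otherwise}.\tag{9}$$

Define weights

$$w_g=\begin{cases}k(g,g^\star)\,\mathbf 1\{k(g,g^\star)\ge1/(2V)\}&\text{if }g^\star\text{ is active},\\1&\text{otherwise}.\end{cases}$$

By Lemma 4, $\sum_gp_gw_g\ge1/(2V)$ whenever some representation is active. We integrate this inequality over the times that are not stale. While its budget equals $t$, a representation earns credit at most $2t$. The integral therefore has three parts.

- The representation $g^\star$ contributes at most $512K$.
- Representations $g\neq g^\star$ whose latest probe in $x_g$ is bad contribute at most $2K$, by (c).
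- For any other $g$ with budget $t$, (9) gives $w_g\le\min\{1,180C_g/t\}$, and $w_g=0$ if $t>360VC_g$. Summing over the powers of two $t$, this $g$ contributes at most
$$\sum_{t\le360VC_g}2\min\{t,180C_g\}\le360\,C_g\log_2(16V).$$

Since $\sum_gC_g\le K$, the integral is at most $500K\log_2(16V)$. The time during which some representation is active is thus at most

$$1000VK\log_2(16V)+K\le(Q-2)K.$$

An empty active set stays empty. So, before the clock stops, a refresh occurs at which every survivor has budget $256K$.

Suppose that $g\ne g^\star$ survives this refresh. Its budget exceeds $K$, so its latest probe in $x_g$ is good by (c). Then (9) gives $256K\le180C_g\le180K$, a contradiction. ∎

### B.4 Proof of Theorem 2

We use a standard restart argument, as in [5]. By Lemma 5, the probability that some attempt gives a wrong output is at most $\sum_i\delta/(4i^2)\le\delta$.

Let $i_0=\lceil\log_2T(\mu)\rceil$. Each attempt $i\ge i_0$ produces an output with probability at least $3/4$, conditionally on the past. Hence Frontier stops almost surely, and it reaches attempt $i$ with probability at most $4^{-(i-i_0)_+}$. Therefore

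$$\mathbb E_\mu[\tau]\le C\,\Phi\log^3\Phi\sum_{i\ge1}2^i\,4^{-(i-i_0)_+}\log\frac{\Phi i}\delta\le C\,T(\mu)\,\Phi\log^3\Phi\,\log\frac{\Phi\log T(\mu)}\delta .\qquad∎$$
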